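\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{On the exact optimality of the median order of smoothness under mixtures of $g$-priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order of a series estimator can be chosen as the median of its posterior distribution. This choice gives the best single model for prediction when all models shrink their least squares fits by the same factor. Mixtures of $g$-priors do not have this property. For them, the median order was known to be optimal up to a vanishing error, for orthogonal designs and a largest order $N=o(n)$. We prove that, under smooth noise, it is exactly the unique optimal order outside an event of probability at most $n^{-1/2+o(1)}$. The result covers the intrinsic, Zellner--Siow and hyper-$g$ priors, needs no orthogonality, and allows $N$ to be as large as $n-2$. For the intrinsic prior, with $N$ up to any fixed fraction of $n$, the bound is uniform over designs, model priors and bounded regression functions, and it tolerates dependent errors. The exponent $1/2$ cannot be improved.
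\end{abstract}

\section{Introduction}

Suppose that at distinct points $x_1,\ldots,x_n\in[0,1]$ we observe
\begin{equation}\label{eq:model}
y_i=\mu(x_i)+\sigma\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
and that $\mu(\cdot)$ is to be estimated by a polynomial whose degree, the \emph{order of smoothness}, lies in $\{0,\ldots,N\}$. A Bayesian who must report one model seeks the order with the smallest posterior predictive squared error. The median probability model (MPM) is a simple candidate: its order is the posterior median.

Barbieri and Berger (2004, Theorem 2) proved that the MPM is optimal in a nested family if future covariates resemble the observed ones and the posterior means are a \emph{common} multiple of the least squares estimates. Barbieri et al.\ (2021) studied correlated covariates and extended the theory to continuous spike-and-slab and other product priors. Under mixtures of $g$-priors (Liang et al., 2008; Womack et al., 2014) each model has its own data-dependent shrinkage factor, so these optimality results do not apply.

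The closest earlier work is Theorem 1 of Taylor-Rodriguez and Ghosh (2015). It states that the MPM is asymptotically optimal under such mixtures if the basis is orthogonal, $N/n\to0$, and the posterior mean of the mixing parameter in the full model has a finite limit. Their proof shows that the loss differs by $o(1)$, almost surely, from a second loss that the MPM minimizes, and then appeals to an argmax theorem. The first step gives a vanishing regret. It does not by itself identify the best order, because the second loss also varies with $n$ and its minimum is not separated. In fact, as we note in Section 4, every sequence of orders with $k_n\to\infty$ and $k_n/n\to0$ has vanishing regret.

In this article we show that the median order \emph{equals} the optimal order, except with probability $O(n^{-1/2}(\log n)^{17})$. Orthogonality, the condition $N/n\to0$ and the condition on the mixing parameter are not needed. In exchange we assume some regularity of the noise. An assumption on the noise is unavoidable, since there are data sets on which the MPM is not optimal. We show that such data sets can have probability of order $n^{-1/2}$, so our rate is sharp up to the logarithmic factor.

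The main task is to rule out near ties among up to $n$ models without paying for a union bound. We do so by rescaling blocks of coordinates. Small rescalings were used by Chatterjee (2019) to bound fluctuations from below. The principle that noise separates the best solution of a discrete problem from the second best appears in Beier and V\"ocking (2006). Our smoothness condition, semi-log-convexity, was used for anti-concentration by Eldan and Lee (2018). We borrow these ideas, but use no result from these three papers.

Section 2 introduces coordinates and the condition on the noise, and Section 3 describes the priors. Section 4 contains the optimality results, and Section 5 the lower bound. Section 6 discusses what remains open. The estimate on which Section 4 rests is proved in the Appendix.

\section{Preliminaries: polynomial spaces and orthogonal coordinates}

Let $m=n-1$ and $1\le N\le n-2$. Denote by $V_k\subset\mathbb R^n$ the space of polynomials of degree at most $k$, evaluated at the design points. The Bernstein and Legendre bases both span $V_k$, and the priors below depend only on this space. We may therefore work with an orthonormal basis $q_0,\ldots,q_m$ of $\mathbb R^n$ such that $q_0,\ldots,q_k$ span $V_k$. Put
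\[
z_j=q_j'y,\qquad S_k=\sum_{j=1}^kz_j^2,\qquad T=S_m,\qquad r_k=S_k/T .
\]
Thus $T$ is the centered sum of squares, and $r_k$ is the coefficient of determination of the order-$k$ model.

\subsection{Smoothness of the noise}

The symbol $\Pr$ refers to the true distribution of the data, which need not be normal. We use the following condition, where $\sigma_0>0$.

\begin{description}
\item[(S)] The vector $y$ has a positive density $f$, and $\log f(y)+\|y\|^2/(2\sigma_0^2)$ is convex.
\end{description}

In model \eqref{eq:model}, (S) holds with $\sigma_0=\sigma/\sqrt L$ if the errors are independent with density $e^{-V}$, where $V\in C^2(\mathbb R)$ and $V''\le L$. This includes normal, logistic and Student errors. It also holds if $y$ is any random vector plus an independent $\mathcal N(0,\sigma_0^2I)$ vector, since $f(y)e^{\|y\|^2/(2\sigma_0^2)}$ is then a Laplace transform.

Condition (S) implies
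\begin{equation}\label{eq:mid}
f(y+u)+f(y-u)\ge 2f(y)\,e^{-\|u\|^2/(2\sigma_0^2)}.
\end{equation}
Integrating over $u$ in a coordinate subspace shows that the conditional density of any $d$ of the $z_j$, given the others, is at most $(2\pi\sigma_0^2)^{-d/2}$. A ball of radius $R$ in $\mathbb R^d$ has volume at most $(2\pi eR^2/d)^{d/2}$. Hence the sum of squares of these coordinates is below $e^{-3}\sigma_0^2d$ with probability at most $e^{-d}$. With $\Lambda=\lceil10\log n\rceil$, the event
\[
\cE=\{S_l-S_k\ge e^{-3}\sigma_0^2(l-k)\text{ whenever }0\le k<l\le m\text{ and }l-k\ge\Lambda\}
\]
therefore satisfies $\Pr(\cE^c)\le n^{-8}$.

\section{Methodology}

\subsection{Parameter priors: mixtures of $g$-priors}

We use the specification of Taylor-Rodriguez and Ghosh (2015). The working likelihood is normal, with the reference prior on the intercept and the variance. In the order-$k$ model the remaining coefficients have Zellner's $g$-prior with $g=n/\{(k+2)\omega\}$, where $\omega\sim H$. Throughout, $H$ is fixed and satisfies the following condition.

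\begin{description}
\item[(H)] $H$ is concentrated on $(0,\bar\omega)$, $0<\bar\omega\le\infty$, where it has a positive continuous density $h$. If $\bar\omega<\infty$, then $h(\omega)(\bar\omega-\omega)^{1-a_0}$ has a positive finite limit at $\bar\omega$ for some $a_0>0$.
\end{description}

All three families in that paper satisfy (H). The intrinsic prior has $H=\text{Beta}(1/2,1/2)$. The Zellner--Siow priors have $h(\omega)\propto\omega^{a_1-1}e^{-a_2\omega}$, and the hyper-$g$ priors have $h(\omega)\propto\omega^{a_1-1}(a_3+\omega)^{-a_1-a_2}$, with $a_1,a_2,a_3>0$.

\subsection{Priors on the model space}

The order $K$ has prior probabilities $\pi_0,\ldots,\pi_N>0$, which may depend on $n$ but not on $y$. Hierarchical priors built from heredity constraints are a special case, as is the uniform prior.

\subsection{Shrinkage and model posterior probabilities}

Write $t=1/(1+g)=(k+2)\omega/\{n+(k+2)\omega\}$. The Bayes factor of order $k$ against order $0$ is (Liang et al., 2008)
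\begin{equation}\label{eq:BF}
BF_k=\int t^{k/2}(1-r_k+r_kt)^{-m/2}\,dH(\omega).
\end{equation}
The posterior of $\omega$ given $K=k$ is the normalized measure in \eqref{eq:BF}, and the shrinkage factor is $\xi_k=\E[1-t\mid y,K=k]$. The posterior probabilities of the orders, the inclusion probabilities and the order of the MPM are
\[
w_k=\frac{\pi_kBF_k}{\sum_l\pi_lBF_l},\qquad p_j=\sum_{k\ge j}w_k,\qquad M=\max\{j:p_j\ge1/2\}.
\]

\section{Optimality under the Median Probability Model}

All models estimate the coordinate along $q_0$ by $z_0$. In the other coordinates, the posterior mean of the regression vector under order $k$ and the model average are
\[
v_k=\xi_k(z_1,\ldots,z_k,0,\ldots,0),\qquad \bar v=\sum_kw_kv_k .
\]
Let the future covariate be drawn uniformly from the design points. By Lemma 1 of Barbieri and Berger (2004), the posterior predictive loss of order $k$ exceeds that of the model average by $R(k)/n$, where
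\[
R(k)=\|v_k-\bar v\|^2 .
\]
This is the criterion in their theorem on nested models. Taylor-Rodriguez and Ghosh (2015) work with its analogue for a diagonal Gram matrix. Future covariates drawn from the population are treated in Corollary \ref{cor:out}.

For $k\le l\le k'\le l'$, direct multiplication gives
\begin{align}
\|v_l-v_k\|^2&=(\xi_l-\xi_k)^2S_k+\xi_l^2(S_l-S_k),\label{eq:norm}\\
\langle v_l-v_k,\,v_{l'}-v_{k'}\rangle&=(\xi_lS_l-\xi_kS_k)(\xi_{l'}-\xi_{k'}).\label{eq:cross}
\end{align}
Since $R(j)-R(j-1)=\sum_lw_l\langle v_j-v_{j-1},v_j+v_{j-1}-2v_l\rangle$, we also have
\begin{align}
R(j)-R(j-1)={}&(1-2p_j)\|v_j-v_{j-1}\|^2+2\sum_{l<j-1}w_l\langle v_j-v_{j-1},v_{j-1}-v_l\rangle\nonumber\\
&-2\sum_{l>j}w_l\langle v_j-v_{j-1},v_l-v_j\rangle.\label{eq:step}
\end{align}
With a common shrinkage factor the two sums vanish, and this is the argument of Barbieri and Berger. Under a mixture they can reverse the sign of \eqref{eq:step}, either because $z_j$ is small or because $p_j$ is close to $1/2$. We show that this rarely changes the minimizer. For $0\le\eta\le1$, define
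\[
\cB_\eta=\{R(k)\le(1+\eta)R(M)\text{ for some }k\ne M\},\qquad
\Delta_n(\eta)=(\log n)^{17}\big(n^{-1/2}+\eta^{1/4}\big).
\]
Outside $\cB_0$, the MPM is the unique optimal model.

\begin{proposition}\label{prop:main}
Assume (H) and (S), and fix $\kappa,b\in(0,1)$ and $B>0$. Let $J\subset\{0,\ldots,N\}$ be a nonrandom interval with $\max J\le\kappa n$. Let $G$ be the event that $T\le Bn\sigma_0^2$, that $\sum_{k\notin J}w_k\le n^{-8}$ and, in the case $\bar\omega=\infty$ only, that
\begin{equation}\label{eq:adj}
1-r_k\le(1-b)(1-k/m)\quad\text{for all }k\in J .
\end{equation}
Then there is $C=C(H,\kappa,b,B)$ such that, for all $\eta\in[0,1]$,
\[
\Pr\big(G\cap\{R(k)\le(1+\eta)R(M)\text{ for some }k\in J\setminus\{M\}\}\big)\le C\Delta_n(\eta).
\]
\end{proposition}

Condition \eqref{eq:adj} says that the adjusted coefficients of determination are at least $b$. The proposition is proved in the Appendix, and it leads to our main result.

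\begin{theorem}\label{thm:main}
In model \eqref{eq:model}, assume (H) and the following.
\begin{itemize}
\item[(i)] The empirical distribution of the design converges weakly to a law $\nu$, and $\mu$ is continuous on $[0,1]$ with $\Var_\nu(\mu)>0$.
\item[(ii)] The errors are i.i.d.\ with mean $0$, variance $1$, a finite fourth moment, and density $e^{-V}$, where $V\in C^2(\mathbb R)$ and $\sup V''<\infty$.
\item[(iii)] $N\le n-2$, and either $N\to\infty$ or $\mu$ is a polynomial of degree at most $N$.
\item[(iv)] $\log\pi_k=o(n)$ for each fixed order $k$.
\end{itemize}
Then $\Pr(\cB_\eta)\le C\Delta_n(\eta)$, with $C$ independent of $n$ and $\eta\in[0,1]$. In particular,
\[
\Pr(\text{the MPM is the unique optimal model})\ge1-C\,\frac{(\log n)^{17}}{\sqrt n}.
\]
\end{theorem}

\paragraph{Proof}
By scale invariance take $\sigma=1$, and let $n$ be large. Put $\theta_j=\E z_j$, $\theta=(\theta_1,\ldots,\theta_m)$, $s=\Var_\nu(\mu)$ and $u_k=n^{-1}\sum_{j>k}\theta_j^2$. Then $u_0\to s$. By the Weierstrass theorem and (iii), for each $\delta>0$ there is a fixed order $k(\delta)\ge1$ with $u_{k(\delta)}\le\delta$ and $k(\delta)\le N$ for large $n$. We shall choose a small $\gamma>0$, and then a much smaller $\delta>0$. Until the last line of the proof, the constants $c,C$ and those in $O(\delta)$ depend on neither.

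\emph{Step 1: a typical event.} With probability $1-O(1/n)$, the event $\cE$ occurs, $z_m^2\ge n^{-2}$, and for all $k\le m$,
\begin{equation}\label{eq:typ}
\Big|\sum_{j=1}^k(z_j-\theta_j)^2-k\Big|\le\delta n,\qquad
\Big|\sum_{j=1}^k\theta_j(z_j-\theta_j)\Big|\le\delta n .
\end{equation}
The first two claims follow from Section 2.1. Each sum in \eqref{eq:typ} has variance $O(n)$. For the first sum, use Chebyshev's inequality at $O(1/\delta)$ values of $k$, and monotonicity between them. For the second, use it at the orders $k\le k(\delta^2/8)$, and bound the remaining terms by Cauchy--Schwarz. We work on this event. Writing $\alpha=k/m$, we have, uniformly in $k$,
\begin{equation}\label{eq:SS}
S_k/m=\alpha+s-u_k+O(\delta),\qquad (T-S_k)/m=1-\alpha+u_k+O(\delta).
\end{equation}

Let $k_0$ be the least $k$ with $u_k\le s/2$. Put $\kappa=s/\{6(1+s)\}$ and $J=\{k_0,\ldots,\min(N,\lfloor\kappa n\rfloor)\}$. By \eqref{eq:SS}, $T\le(2+s)n$ and $r_k\ge2\kappa$ on $J$. Thus \eqref{eq:adj} holds with a $b$ depending only on $s$. For small $\gamma$, the set $J$ contains the interval
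\[
J'=\{k\le N:\ u_k\le\gamma,\ k\le\gamma m\}.
\]

\emph{Step 2: the posterior concentrates on $J'$.} By \eqref{eq:BF},
\[
BF_k=(T/m)^{m/2}\int\Gamma_k(t)^{-m/2}\,dH,\qquad \Gamma_k(t)=t^{-\alpha}(T-S_k+tS_k)/m .
\]
If $u_k>\gamma$, then \eqref{eq:SS} and $1-\alpha+\alpha t\ge t^\alpha$ give $\Gamma_k(t)\ge1+\gamma/2$ for all $t\in(0,1]$. If $\alpha>\gamma$, the weighted arithmetic--geometric mean inequality gives
\[
\log\Gamma_k(t)\ge\alpha\log\frac{S_k}{k}+(1-\alpha)\log\frac{T-S_k}{m-k}\ge\gamma\log(1+s/2)-C\sqrt\delta .
\]
To bound the second term here, use \eqref{eq:SS} when $1-\alpha\ge\sqrt\delta$, the event $\cE$ when $\Lambda\le m-k<m\sqrt\delta$, and $z_m^2\ge n^{-2}$ when $m-k<\Lambda$.

On the other hand, let $k_*=k(\delta)$. For $\omega$ in a fixed compact subinterval of $(0,\bar\omega)$ we have $t\asymp1/n$, and so $\Gamma_{k_*}(t)\le1+C\delta$. Take $\delta$ small relative to $\gamma$ and use (iv). It follows that $\sum_{k\notin J'}w_k$ is exponentially small in $n$. In particular $G$ occurs and $M\in J'$.

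\emph{Step 3: orders outside $J$ do not compete.} Lemma \ref{lem:lip} in the Appendix gives $1-\xi_k\le Ck/n$ on $J$. With \eqref{eq:typ}, this yields $\|v_k-\theta\|^2\le C\gamma n$ on $J'$. Since $\|v_k\|^2\le T$ for every $k$, Step 2 gives
\begin{equation}\label{eq:bulk}
\|\bar v-\theta\|^2\le C\gamma n,\qquad R(k)\le C\gamma n\quad(k\in J').
\end{equation}
If $k<k_0$, then $\|v_k-\theta\|^2\ge nu_k>sn/2$. If $k>\kappa n$ and $\xi_k\le1/2$, the first $k_*$ coordinates give $\|v_k-\theta\|\ge\frac12\sqrt{sn}-C\sqrt{\delta n}$. If $k>\kappa n$ and $\xi_k>1/2$, the later coordinates give
\[
\|v_k-\theta\|\ge\tfrac12\sqrt{S_k-S_{k_*}}-\sqrt{\delta n}\ge c\sqrt n .
\]
For small $\gamma$ we conclude that $R(k)\ge cn>2R(M)$ for every $k\notin J$. Proposition \ref{prop:main} handles the orders in $J$, and so $\Pr(\cB_\eta)\le C\Delta_n(\eta)+O(1/n)$ (QED).

\bigskip
By \eqref{eq:bulk}, $R(k_n)/n\to0$ in probability for any orders with $k_n\to\infty$ and $k_n/n\to0$. Vanishing regret therefore does not distinguish the MPM from such arbitrary choices, whereas Theorem \ref{thm:main} does.

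For the intrinsic prior, conditions (i), (ii) and (iv) can be replaced by (S) and a bound on the sample variance.

\begin{theorem}\label{thm:unif}
Assume (S), and (H) with $\bar\omega<\infty$. For $\kappa\in(0,1)$ and $B>0$ there is $C=C(H,\kappa,B)$ such that, for every $N\le\min(\kappa n,n-2)$, every design, every model prior and every $\eta\in[0,1]$,
\[
\Pr(\cB_\eta)\le C\Delta_n(\eta)+\Pr(T>Bn\sigma_0^2).
\]
\end{theorem}

\paragraph{Proof} Take $J=\{0,\ldots,N\}$ in Proposition \ref{prop:main} (QED).

\bigskip
Here $\mu$ may be constant, discontinuous or dependent on $n$, and the errors may be heteroscedastic or dependent. The posterior of $K$ need not concentrate. If the errors are independent standard normal and $\|\mu\|_\infty/\sigma$ is bounded, the last term is exponentially small for a suitable $B$. The Appendix makes no use of polynomials, so Theorem \ref{thm:unif} holds for any nested linear models that start from the intercept and add one regressor at a time.

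The margin $\eta$ allows us to pass to prediction at a new covariate from the population.

\begin{corollary}\label{cor:out}
In Theorem \ref{thm:main}, let $x_1,x_2,\ldots$ be i.i.d.\ from $\nu$ and independent of the errors, and fix $\delta>0$. Suppose that $\nu$ has a density bounded away from zero and $N\le n^{1/2-\delta}$, or that its density is at least $c\{x(1-x)\}^{-1/2}$ and $N\le n^{1-\delta}$. Then, with probability tending to one, the MPM uniquely minimizes the posterior predictive loss for a future covariate drawn from $\nu$.
\end{corollary}

\paragraph{Proof}
Let $P_k$ be the fitted polynomial of order $k$ minus the model average. The excess loss is now $\|P_k\|_\nu^2$, while $R(k)/n=\|P_k\|_n^2$ is the squared empirical norm. Let $K_N$ be the supremum of $\|P\|_\infty^2/\|P\|_\nu^2$ over nonzero polynomials of degree at most $N$. Theorem 1 of Cohen et al.\ (2013) implies that, for $0<\eta<1$,
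\[
(1-\eta)\|P\|_\nu^2\le\|P\|_n^2\le(1+\eta)\|P\|_\nu^2
\]
for all such $P$, except with probability at most $2(N+1)\exp\{-n\eta^2/(3K_N)\}$. Expansion in Legendre or Chebyshev polynomials gives $K_N\le C(N+1)^2$ or $K_N\le C(2N+1)$ in the two cases. Hence this probability tends to zero for $\eta=n^{-\delta/3}$.

Theorem \ref{thm:main} applies to almost every design sequence, so $\Pr(\cB_{3\eta})\to0$ by dominated convergence. The claim follows because $(1+\eta)/(1-\eta)\le1+3\eta$ for $\eta\le1/3$ (QED).

\section{Examples: sharpness of the rate}

Four models suffice to show that the exponent $1/2$ in Theorems \ref{thm:main} and \ref{thm:unif} is best possible.

\begin{theorem}\label{thm:low}
Let $H$ be an intrinsic, Zellner--Siow or hyper-$g$ mixing distribution. Take $N=3$, $x_i=i/n$, $\sigma=1$ and independent standard normal errors. Then $\Pr\{R(M)>\min_kR(k)\}\ge c/\sqrt n$ for some $c>0$ and all large $n$, in each of the following cases:
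\begin{itemize}
\item[(a)] for a suitable fixed linear $\mu$ and suitable model priors, satisfying the conditions of Theorem \ref{thm:main};
\item[(b)] for any fixed model prior and a suitable bounded sequence of quadratic functions $\mu$.
\end{itemize}
\end{theorem}

\paragraph{Proof}
Choose the linear part of $\mu$ so that $\theta_1^2/n\to1/2$, where $\theta_j=\E z_j$. We have $\theta_j=0$ for $j\ge3$, and $\theta_2$ is chosen below. The event
\[
E_1=\{|z_1-\theta_1|\le\log n,\ |T-S_3-n|\le n^{2/3}\}
\]
has probability tending to one and is independent of $(z_2,z_3)$. Uniformly on $E_1\cap\{z_2^2+z_3^2\le3\log n\}$, we have $r_k\to1/3$ for $k=1,2,3$. Put $u=(k+2)\omega$. Bounded convergence in \eqref{eq:BF} gives
\[
n^{k/2}(1-r_k)^{m/2}BF_k\to I_k=\int u^{k/2}e^{-u/4}\,dH,\qquad n(1-\xi_k)\to b_k,
\]
where $b_k$ is the mean of $u$ under the law $I_k^{-1}u^{k/2}e^{-u/4}\,dH$.

We claim that $b_3>b_2$. For the Zellner--Siow and hyper-$g$ priors, the ratio of the densities of $u$ for $k=3$ and $k=2$ is proportional to $u^{1/2}h(u/5)/h(u/4)$, which is strictly increasing. For the intrinsic prior, the ratio of the densities of $\omega$ is proportional to $\omega^{1/2}e^{-\omega/4}$. This increases on $(0,1)$, so $b_3/5\ge b_2/4$. The claim follows in both cases.

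Define $Z=2\log\{2\sqrt n\,\pi_1I_1/(\pi_2I_2)\}$. In case (a), take $\theta_2=0$, $\pi_0=\pi_1$ and $\pi_2=\pi_3$, with $\pi_2/\pi_1\asymp\sqrt n$ chosen so that $Z$ is a large constant. In case (b), $Z=\log n+O(1)$ and we take $\theta_2=\sqrt Z$. For a small constant $c_1>0$, the event
\[
E_2=E_1\cap\{Z\le z_2^2\le Z+1,\ z_3^2\le c_1Z/n\}
\]
has probability at least $cZ^{-1/2}(Z/n)^{1/2}=c/\sqrt n$ in both cases.

On $E_2$ we have $w_0+w_3\to0$ and $w_2/w_1=(2+o(1))e^{(z_2^2-Z)/2}$. Hence $M=2$ and $w_1\ge1/5$ for large $n$. By \eqref{eq:norm}--\eqref{eq:step},
\begin{align*}
R(3)-R(2)&=(1-2w_3)\|v_3-v_2\|^2+2(\xi_3-\xi_2)\{w_1(\xi_2S_2-\xi_1S_1)+w_0\xi_2S_2\}\\
&\le(c_1Z+C_2-c_2Z)/n,
\end{align*}
where $c_2,C_2>0$ depend only on $H$. Here we used $n(\xi_3-\xi_2)\to b_2-b_3<0$ and $\xi_2S_2-\xi_1S_1=\xi_2z_2^2+O(1)$. The bound is negative if $c_1=c_2/2$ and $Z$ is large (QED).

\section{Concluding Remarks}

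Under mixtures of $g$-priors the MPM is not optimal for every data set. With smooth noise, however, the exceptions have probability at most $n^{-1/2}$ times a power of $\log n$, and they can have probability of order $n^{-1/2}$. We have not tried to optimize the power of the logarithm, and the bounds are not meant for numerical use at moderate sample sizes.

Our conclusions hold in probability, and no almost sure statement is claimed. Constant regression functions are covered only when $H$ has bounded support. For a future covariate drawn from a uniform population, Corollary \ref{cor:out} does not reach the default $N=\lfloor n^{2/3}\rfloor$ of Taylor-Rodriguez and Ghosh (2015), although Theorems \ref{thm:main} and \ref{thm:unif} do so for prediction at the design points. Binary responses and non-nested model spaces are not treated.

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
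\item Barbieri, M. M. and Berger, J. O. (2004). Optimal predictive model selection. \emph{Annals of Statistics}, 32:870--897.
\item Barbieri, M. M., Berger, J. O., George, E. I., and Ro\v ckov\'a, V. (2021). The median probability model and correlated variables. \emph{Bayesian Analysis}, 16:1085--1112.
\item Beier, R. and V\"ocking, B. (2006). Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35:855--881.
\item Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. \emph{Annals of Probability}, 47:2140--2171.
\item Cohen, A., Davenport, M. A., and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. \emph{Foundations of Computational Mathematics}, 13:819--834. Corrected version: arXiv:1111.4422.
\item Eldan, R. and Lee, J. R. (2018). Regularization under diffusion and anticoncentration of the information content. \emph{Duke Mathematical Journal}, 167:969--993.
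\item Liang, F., Paulo, R., Molina, G., Clyde, M. A., and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. \emph{Journal of the American Statistical Association}, 103:410--423.
\item Taylor-Rodriguez, D. and Ghosh, S. K. (2015). On the estimation of the order of smoothness of the regression function. arXiv:1510.02967.
\item Womack, A. J., Le\'on-Novelo, L., and Casella, G. (2014). Inference from intrinsic Bayes' procedures under model selection and uncertainty. \emph{Journal of the American Statistical Association}, 109:1040--1053.
\end{list}

\appendix
\section{Proof of Proposition \ref{prop:main}}

By scale invariance take $\sigma_0=1$. Constants $c,C>0$ depend only on $H,\kappa,b,B$, and we may assume that $n$ is large. Until the final paragraph, all orders belong to $J$, and $w_k,p_j,M,\bar v,R$ refer to the posterior conditioned on $K\in J$.

Let $\Omega_0$ be the set of data vectors in $\cE$ that satisfy $T\le Bn$ and, if $\bar\omega=\infty$, condition \eqref{eq:adj}. For $i=1,2,3$, let $\Omega_i$ be the set of points within Euclidean distance $10i$ of $\Omega_0$. On $\Omega_0$ we have $T-S_k\ge cn$ for $k\le\kappa n$. Hence on $\Omega_3$ we have $cn\le T\le Cn$ and $1-r_k\ge c$, and \eqref{eq:adj} holds with $b/2$ in place of $b$ if $\bar\omega=\infty$. Define
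\[
\rho(k,l)=|k-l|+|S_k-S_l|,\qquad
\beta_k=\frac m{2T}\,\E\Big[\frac{1-t}{1-r_k+r_kt}\,\Big|\,y,K=k\Big].
\]
Note that $\rho\le Cn$ on $\Omega_3$. The values of $\xi_0$ and $\beta_0$ play no role, and we reset them to $\xi_1$ and $\beta_1$. If $0\in J$ we may assume $\bar\omega<\infty$, since otherwise $G$ is empty.

\subsection{Regularity of the shrinkage factors}

\begin{lemma}\label{lem:lip}
On $\Omega_3$ we have $\xi_k\ge c$, $\ 1-\xi_k\le C(k+1)/n$, $\ c\le\beta_k\le C$, and
\[
|\xi_k-\xi_l|+|\beta_k-\beta_l|\le C\rho(k,l)/n .
\]
\end{lemma}

\paragraph{Proof}
Treat $(k,r)$ as a real parameter with $1\le k\le\kappa n$ and $0\le r\le1-c$. If $\bar\omega=\infty$, require also $1-r\le(1-b/2)(1-k/m)$. This domain is convex. In this proof, expectations refer to the law proportional to $e^\ell dH$, where
\[
\ell=\frac k2\log t-\frac m2\log(1-r+rt).
\]
The function $\ell$ is concave in $\log t$, with derivative
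\begin{equation}\label{eq:score}
\dot\ell=\frac k2-\frac m2\,\frac{rt}{1-r+rt}=\frac{k(1-r)}{2(1-r+rt)}\Big(1-\frac t{t^*}\Big),\qquad t^*=\frac{k(1-r)}{(m-k)r}\in(0,\infty].
\end{equation}
Its maximizer on the closed support of $t$ is $\hat t=\min(t^*,\bar t)$, where $\bar t$ is the upper end of the support. We always have $t^*\ge ck/n$. If $\bar\omega<\infty$, then $\bar t\asymp k/n$ and $\bar t\le1-c$. If $\bar\omega=\infty$, then $r\ge\max(b/2,k/m)$, and so $t^*\le\min\{1-b/2,\,2k/(bm)\}$. In both cases $\hat t\asymp k/n$ and $\hat t\le1-c$.

Consequently there is a constant $\delta_0>0$ such that, on $|\log(t/\hat t)|\le\delta_0$, the map $\log t\mapsto\omega=nt/\{(k+2)(1-t)\}$ is uniformly bi-Lipschitz, with values in a fixed compact subset of $(0,\infty)$. Let $\Pi$ be the prior law of $\log t$. By (H), there is a constant $p\ge1$ such that
\begin{equation}\label{eq:doubling}
\Pi(I)\ge c|I|^p,\qquad \Pi(I')\le C(|I'|/|I|)^p\,\Pi(I)
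\end{equation}
for all intervals $I\subset I'$ contained in both this neighborhood and the support. Indeed, the density there is comparable to a constant, or to the power $a_0-1$ of the distance to the endpoint.

Put $Z=\ell(\hat t)-\ell(t)$. For $i\ge1$, let $I_i$ be the interval of values of $\log t$ in the support for which $Z\le i$. By concavity, $|I_i|\le i|I_1|$. We claim that $\Pi(I_i)\le Ci^p\Pi(I_1)$. If $i|I_1|\le\delta_0$, this is the second inequality in \eqref{eq:doubling}. Otherwise $I_1$ contains an interval of length $\delta_0/i$ through $\log\hat t$, and the first inequality applies. It follows that
\[
\E Z^2\le C\sum_{i\ge1}i^{2+p}e^{-i}\le C .
\]

On the support, $|1-t/t^*|\ge|1-t/\hat t|$. Integrating \eqref{eq:score} therefore gives $Z\ge ck\,\psi(t/\hat t)$, where $\psi(x)=x-1-\log x$. Since $(x-1)^2+\log^2x\le C\{\psi(x)+\psi(x)^2\}$, we obtain
\begin{equation}\label{eq:var}
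\E(t-\hat t)^2\le Ck/n^2,\qquad \Var(\log t)\le C/k .
\end{equation}
This proves the bounds on $\xi_k$. Those on $\beta_k$ follow from $c\le1-r+rt\le1$.

Now let $\phi(t,r)$ be $1-t$ or $(1-t)/(1-r+rt)$. Both functions have bounded derivatives. At fixed $\omega$ we have $\partial_kt=t(1-t)/(k+2)$, and so
\begin{align*}
\partial_r\E\phi&=\E\,\partial_r\phi+\Cov(\phi,\partial_r\ell),\\
\partial_k\E\phi&=\frac{\E[t(1-t)\partial_t\phi]}{k+2}+\Cov\Big(\phi,\ \frac12\log t+\frac{(1-t)\dot\ell}{k+2}\Big).
\end{align*}
The functions $\partial_r\ell$ and $(1-t)\dot\ell$ are $Cn$-Lipschitz in $t$. By \eqref{eq:var} and Cauchy--Schwarz, $|\partial_r\E\phi|\le C$ and $|\partial_k\E\phi|\le C/n$. Integrate along the segment from $(k,r_k)$ to $(l,r_l)$, and use $T\ge cn$ (QED).

\subsection{The competing orders}

Put $a_k=\log(\pi_kBF_k)$. Differentiating \eqref{eq:BF} gives, for $i\ge1$,
\begin{equation}\label{eq:da}
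\partial a_k/\partial(z_i^2)=\beta_k\big(1_{\{k\ge i\}}-r_k\big).
\end{equation}
For a block $I=(i_0,i_1]$ of indices, write $X_I=S_{i_1}-S_{i_0}$. To \emph{stretch $I$ by $s$} is to multiply the coordinates in $I$ by the positive factor that increases $X_I$ by $s$. By \eqref{eq:da} and Lemma \ref{lem:lip}, a stretch by $s>0$ that stays in $\Omega_3$ has the following effect.

\begin{description}
\item[(M)] Every $a_k$ changes by at most $Cs$. If $k\le i_0$, then $a_k$ does not increase. If $k\ge i_1$, then $a_k$ increases by at least $cs$.
\end{description}

A \emph{fiber} is obtained by fixing the coordinates outside $I$ and the direction of those in $I$. We parametrize it by $X_I$.

\begin{lemma}\label{lem:stretch}
Let $W\ge1$ and $a>0$, and let $A,A'$ be events. Suppose that $X_I\ge\max(e^{-3}|I|,\Lambda^2W^2)$ on $A$, and that on each fiber $A$ has Lebesgue measure at most $a$ in every interval of length $W$. Suppose also that stretching $I$ by any $s\in[W,2W]$ maps $A$ into $A'$. Then
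\[
\Pr(A)\le C(a/W)\Pr(A')+Cn^{-10}.
\]
A stretch by at most $2W$ moves a point of $A$ by a distance of at most $1/\Lambda$.
\end{lemma}

\paragraph{Proof}
Condition on the fiber. Let $x=\sqrt{X_I}$ and $x_0=\max(e^{-3}|I|,\Lambda^2W^2)^{1/2}$. For $x\ge x_0$, a stretch by at most $2W$ increases $x$ by at most $W/x\le1/\Lambda$.

The conditional density $\varphi$ of $x$ is proportional to $x^{|I|-1}f$. By (S), $\log\varphi(x)+Cx^2$ is convex for $x\ge x_0/2$. Let $\lambda(x)$ be the right derivative of $\log\varphi$. Then
\[
\varphi(x+u)\ge c\,\varphi(x)e^{u\lambda(x)}\qquad(x\ge x_0,\ |u|\le1).
\]
Taking $u=-1$ and integrating shows that $\{x\ge x_0,\ \lambda(x)<-\Lambda\}$ has probability at most $Ce^{-\Lambda}\le Cn^{-10}$. Remove this set from $A$, and call the remainder $A_0$. On $A_0$, the density $\tilde\varphi$ of $X_I$ satisfies $\tilde\varphi(X+s)\ge c\tilde\varphi(X)$ for $0\le s\le2W$. By Fubini's theorem,
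\[
W\int_{A_0}\tilde\varphi(X)\,dX\le C\int_{A_0}\int_W^{2W}\tilde\varphi(X+s)\,ds\,dX\le Ca\int_{A'}\tilde\varphi(X)\,dX .
\]
Averaging over the fibers completes the proof (QED).

\bigskip
Define the set of competitors at level $u$, and its diameter, by
\[
\cC(u)=\{k\in J:a_k\ge\max_la_l-u\},\qquad D(u)=\max_{k,l\in\cC(u)}\rho(k,l).
\]
The posterior mass outside $\cC(\Lambda)$ is at most $n^{-9}$. In the next two lemmas we stretch a block so that a competitor beats all orders to the left of the block. Only a few competitors can have this property at once, and this replaces a union bound.

\begin{lemma}\label{lem:diam}
For $d\ge0$, $\ \Pr\{\Omega_2,\ D(\Lambda^2)\ge d\}\le C\Lambda^6(1+d)^{-1/2}$.
\end{lemma}

\paragraph{Proof}
We may assume $\Lambda^{12}\le d\le Cn$ and work on $\cE$. Let $D'$ be the range of $S_k$ over $\cC(\Lambda^2)$. On $\cE$ we have $D(\Lambda^2)\le CD'+\Lambda$. By summation over dyadic scales, it suffices to bound $\Pr\{\Omega_2\cap\cE,\ d\le D'<2d\}$ by $C\Lambda^6d^{-1/2}$ for $c\Lambda^{12}\le d\le Cn$.

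The interval between the extreme elements of $\cC(\Lambda^2)$ is a disjoint union of at most $\Lambda$ dyadic blocks. For one of them, $I=(i_0,i_1]$, the following event occurs:
\begin{description}
\item[$A_I$:] the data lie in $\Omega_2\cap\cE$, $X_I\ge d/\Lambda$, and there are $k,l\in\cC(\Lambda^2)$ with $k\le i_0$, $l\ge i_1$ and $S_l-S_{i_1}\le2d$.
\end{description}
We apply Lemma \ref{lem:stretch} with $W=(d/\Lambda^3)^{1/2}\ge c\Lambda^{9/2}$. Its lower bound on $X_I$ holds, and the stretches stay in $\Omega_3$. On $A_I$ the difference $\max_{l\ge i_1}a_l-\max_{k\le i_0}a_k$ lies in $[-\Lambda^2,\Lambda^2]$. By (M), it increases at rate at least $c$ under stretching, so we may take $a=C\Lambda^2$. Also by (M), a stretch by $s\in[W,2W]$ leads to the event
\begin{description}
\item[$A_I'$:] $X_I\ge d/\Lambda$, and there is $l\ge i_1$ with $S_l-S_{i_1}\le2d$, $\ a_l\ge\max_{k\le i_0}a_k+cW$ and $a_l\ge\max_ka_k-CW$.
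\end{description}

Fix the data and a block length. List from left to right the dyadic blocks of that length for which $A_I'$ occurs, each with a witness $l$. Every listed block has $X_I\ge d/\Lambda$. Hence the witness of a block lies to the left of the block $2\Lambda+2$ places later in the list, whose witness then has a value of $a_l$ larger by at least $cW$. All these values lie in an interval of length $CW$, so the list has at most $C\Lambda$ entries.

Summing over block lengths gives $\sum_I\Pr(A_I')\le C\Lambda^2$. There are at most $2n$ blocks, and therefore
\[
\sum_I\Pr(A_I)\le C\Lambda^4/W+Cn^{-9}\le C\Lambda^6d^{-1/2}\qquad\text{(QED).}
\]

\begin{lemma}\label{lem:count}
For $d\ge0$, $\ \sum_{l\in J}\Pr\{\Omega_1,\ l\in\cC(2\Lambda),\ D(2\Lambda)\ge d\}\le C\Lambda^{13}(1+d)^{-1/2}$.
\end{lemma}

\paragraph{Proof}
We may assume $d\le Cn$. Let $A_l$ be the $l$th event intersected with $\cE$; this changes the sum by at most $n^{-7}$. Put $q=\Lambda^5$. The terms with $l<q$ are bounded directly by Lemma \ref{lem:diam}.

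For $l\ge q$, apply Lemma \ref{lem:stretch} to $I=(l-q,l]$ with $a=W=C_1\Lambda$, where $C_1$ is a large constant. The required lower bound on $X_I$ follows from $\cE$. Stretching does not decrease $\rho$, and it changes each $a_k$ by $O(\Lambda)$. By (M), it maps $A_l$ into
\[
A_l'=\{\Omega_2,\ D(\Lambda^2)\ge d,\ l\in\cC(\Lambda^2),\ a_l\ge a_k+1\text{ for all }k\le l-q\}.
\]
In each residue class modulo $q$, at most $\Lambda^2+1$ of the events $A_l'$ occur together. Hence $\sum_l\Pr(A_l')\le C\Lambda^7\Pr\{\Omega_2,\ D(\Lambda^2)\ge d\}$, and Lemma \ref{lem:diam} completes the proof (QED).

\subsection{Near ties}

For $j$ such that $j-1,j\in J$, put
\[
F_j=|1-2p_j|,\qquad \chi_j=\min(z_j^2,1),\qquad o_j=1-w_{j-1}-w_j .
\]
We call such an index \emph{$\zeta$-critical} if
\[
F_j\le\zeta\qquad\text{or}\qquad\chi_jF_j\le\zeta(o_j+\zeta).
\]
We say that $j$ is \emph{near} a set of orders if $|j-l|\le\Lambda$ for some $l$ in that set.

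\begin{lemma}\label{lem:ties}
Let $d\ge\Lambda$ and $\zeta\ge\Lambda d/n$. Let $A_j$ be the event that the data lie in $\Omega_0$, that $d\le D(\Lambda)+\Lambda<2d$, and that $j$ is $\zeta$-critical and near $\cC(\Lambda)$. Then $\sum_j\Pr(A_j)\le C\Lambda^{31/2}(\zeta/d)^{1/2}$.
\end{lemma}

\paragraph{Proof}
Let $A_j'=\{\Omega_1,\ D(2\Lambda)\ge d-2\Lambda,\ j\text{ is near }\cC(2\Lambda)\}$. Lemma \ref{lem:count} gives $\sum_j\Pr(A_j')\le C\Lambda^{29/2}d^{-1/2}$. It remains to prove that
\begin{equation}\label{eq:local}
\Pr(A_j)\le C\Lambda\sqrt\zeta\,\Pr(A_j').
\end{equation}
Since $A_j\subset A_j'$, we may assume $\zeta<1$.

\emph{Reduction to a volume bound.} Fix all coordinates except $z_{j-1},z_j,z_{j+1}$. Cut each of these three axes into cells at the points $\pm\sqrt i$, $i=0,1,2,\ldots$. Let $Q$ be a product of three cells, and let $Q^*$ be the concentric box with sides three times as long. Each squared coordinate varies by at most $5$ on $Q^*$, and the boxes $Q^*$ have bounded overlap. Integrating \eqref{eq:mid} over $u\in Q-Q$ gives
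\[
\sup_Qf\le C|Q|^{-1}\int_{Q^*}f .
\]
Suppose that $Q$ meets $A_j$. Then $Q^*\subset\Omega_1$. On $Q^*$ each $a_k$ varies by at most $C$, by \eqref{eq:da}, and each $\rho(k,l)$ varies by at most $15$. Hence $Q^*\subset A_j'$, and each $w_k$ varies by a bounded factor on $Q$. Thus \eqref{eq:local} follows once we show that $A_j$ has relative volume at most $C\Lambda\sqrt\zeta$ in $Q$. We use an elementary fact: confining $z_i^2$ to an interval of length $u$ confines $z_i$ to a fraction at most $C\sqrt u$ of its cell.

By (M), $\log\{p_j/(1-p_j)\}$ increases in $z_j^2$ at rate at least $c$. It follows that $\{F_j\le u\}$ has relative volume at most $C\sqrt u$ for every $u>0$. The same is true of $\{\chi_j\le u\}$. This settles the condition $F_j\le\zeta$. For the other condition we distinguish three cases.

\emph{Case 1: $o_j\le\zeta$ somewhere on $Q$.} Then $o_j\le C\zeta$ throughout $Q$. The condition implies that $\chi_j\le\zeta$ or $F_j\le C\zeta$, so the relative volume is at most $C\sqrt\zeta$.

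\emph{Case 2: $F_j\ge1/2$ throughout $Q$.} The condition implies $\chi_j\le4\zeta$, and the same bound holds.

\emph{Case 3: neither of these.} Then $p_j\ge c$ and $1-p_j\ge c$ on $Q$, and $\bar o=\sup_Qo_j>\zeta$. Write $o_j=L+U$, where $L=\sum_{l<j-1}w_l$ and $U=\sum_{l>j}w_l$. One of $L$ and $U$ is at least $c\bar o$ throughout $Q$. By \eqref{eq:da},
\[
\partial p_j/\partial(z_i^2)=\Cov\big(1_{\{K\ge j\}},\ \beta_K(1_{\{K\ge i\}}-r_K)\,\big|\,y\big).
\]
Consider the set $\cC(\Lambda)$ computed at one point of $A_j\cap Q$, and let $l$ be one of its elements. Throughout $Q$, this set has $\rho$-diameter at most $3d$ and posterior mass at least $1-Cn^{-9}$. By Lemma \ref{lem:lip}, replacing $(\beta_K,r_K)$ by $(\beta_l,r_l)$ changes the covariance by $O(d/n)$. Therefore
\[
\frac{\partial p_j}{\partial(z_{j+1}^2)}=\beta_l(1-p_j)U+O(d/n),\qquad
\frac{\partial p_j}{\partial(z_{j-1}^2)}=\beta_l\,p_jL+O(d/n).
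\]
(For $j=1$ the second formula holds because both $L$ and the derivative vanish.) Since $d/n\le\zeta/\Lambda<\bar o/\Lambda$, one of these derivatives is at least $c\bar o$ throughout $Q$.

The condition implies $F_j\le2\zeta\bar o/\chi_j$. With the other two coordinates fixed, it therefore confines the corresponding squared coordinate to an interval of length $C\zeta/\chi_j$. The relative volume is thus at most the average of $C\min\{1,(\zeta/\chi_j)^{1/2}\}$ over the cell of $z_j$. This average is at most $C\sqrt\zeta\,\{1+\log(1/\zeta)\}\le C\Lambda\sqrt\zeta$ (QED).

\subsection{Completion of the proof}

If $J$ has one element, then on $G$ it is the median and there is nothing to prove. Assume $|J|\ge2$. For data in $\Omega_0$, choose $d\in\{\Lambda,2\Lambda,4\Lambda,\ldots\}$ with $d\le D(\Lambda)+\Lambda<2d$, and put
\[
\zeta=\Lambda d\,(n^{-1}+\sqrt\eta).
\]
There are at most $C\Lambda$ possible values of $d$. By Lemma \ref{lem:ties}, the probability that the data lie in $\Omega_0$ and some index near $\cC(\Lambda)$ is $\zeta$-critical is at most
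\[
C\Lambda^{17}(n^{-1}+\sqrt\eta)^{1/2}\le C\Delta_n(\eta).
\]
Also $\Pr(G\setminus\Omega_0)\le n^{-8}$. It therefore suffices to consider data in $G\cap\Omega_0$ for which no index near $\cC(\Lambda)$ is $\zeta$-critical. In particular $\zeta<1$.

First, $M\in\cC(\Lambda)$. Otherwise there is a least element $l>M$ of $\cC(\Lambda)$, and it satisfies $1/2-n^{-9}\le p_l<1/2$, so it is critical. By monotonicity of $p_j$, it follows that
\begin{equation}\label{eq:F}
F_j>\zeta\quad\text{whenever }j-1,j\in J .
\end{equation}
We claim that
\begin{equation}\label{eq:margin}
R(k)\ge(1+\eta)R(M)+n^{-2}\qquad(k\in J\setminus\{M\}).
\end{equation}

By \eqref{eq:norm}, Lemma \ref{lem:lip} and $\cE$,
\[
c\{\rho(k,l)-\Lambda\}\le\|v_k-v_l\|^2\le C\rho(k,l).
\]
Thus $R(M)\le\sum_lw_l\|v_M-v_l\|^2\le Cd$. If $\rho(k,M)>C_2d$ for a large constant $C_2$, the triangle inequality gives $R(k)\ge2R(M)+1$, and \eqref{eq:margin} holds.

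Now let $\rho(k,M)\le C_2d$, and move from $M$ to $k$ one order at a time. Consider the step between $j-1$ and $j$. By the definition of $M$ and \eqref{eq:norm}, the first term of \eqref{eq:step} increases $R$ by at least $cz_j^2F_j$ in the direction away from $M$. Every element of $\cC(\Lambda)$ is within $\rho$-distance $Cd$ of $j-1$ and of $j$. By Lemma \ref{lem:lip}, the inner product \eqref{eq:cross} is at most $C\rho(k,l)\rho(k',l')/n$ in absolute value. Hence the two sums in \eqref{eq:step} are bounded in absolute value by
\begin{equation}\label{eq:err}
\frac Cn(1+z_j^2)(d\,o_j+n^{-8})\le\frac C\Lambda(1+z_j^2)\,\zeta(o_j+\zeta).
\end{equation}

If $|k-M|\le\Lambda$, none of these indices $j$ is critical, so
\[
z_j^2F_j\ge\tfrac12(1+z_j^2)\chi_jF_j>\tfrac12(1+z_j^2)\,\zeta(o_j+\zeta).
\]
For large $n$, each step then increases $R$ by at least $c\zeta^2$. If $|k-M|>\Lambda$, we sum the steps and use \eqref{eq:F}, \eqref{eq:err} and $\cE$ to get
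\[
R(k)-R(M)\ge c\zeta|S_k-S_M|-C\zeta\rho(k,M)/\Lambda\ge c\zeta\ge c\zeta^2 .
\]
In both cases $R(k)-R(M)\ge c\Lambda^2d^2(\eta+n^{-2})$. Since $R(M)\le Cd$, this proves \eqref{eq:margin}.

Finally, remove the conditioning on $K\in J$. On $G$ this changes each $p_j$ by at most $n^{-8}$, so by \eqref{eq:F} the median is unchanged. It changes each $R(k)$ by at most $Cn^{-7}$, because $\|v_l\|^2\le T\le Bn$ for all $l\le N$. By \eqref{eq:margin}, we still have $R(k)>(1+\eta)R(M)$ for every $k\in J\setminus\{M\}$ (QED).

\end{document}
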